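# A short proof of the wait-list theorem for adequacy radii in stepped-wedge trials

Claude

*Autonomous unpublished manuscript*

## Abstract

When an intervention's effect changes with exposure time, the constant-effect analysis of a stepped-wedge trial estimates a weighted sum of exposure-specific effects. For a balanced wedge with a wait-list, Halkiewicz and Alexeev (2026) showed that one scalar determines these weights. They deduced that the adequacy radius rises with the wait-list share, falls with the correlation and is bounded. We give a shorter, self-contained proof of their theorem, including every closed form and the fixed-effects limit. It rests on two symmetries. First, the wait-list share and the inverse design effect enter the weights in the same way, through a ratio whose monotonicity can be read off. Second, reversing exposure time splits the distance to the target into two orthogonal parts. No derivative or within–between decomposition is needed. The argument also extends the monotonicity to every bounded class of effect curves that is closed under reversal.

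## 1 Introduction

The usual analysis of a stepped-wedge trial fits period effects, cluster effects and one treatment coefficient (Hussey and Hughes, 2007). Kenny et al. (2022) studied this immediate-treatment (IT) analysis when the true effect depends on time since crossover. For the balanced complete wedge they computed the weight that the estimator gives to each exposure time. Chen et al. (2025) gave a matrix formula for such weights in general designs, with closed forms for concurrent wedges of several interventions.

Halkiewicz and Alexeev (2026) used the distance between these weights and uniform weights to define an *adequacy radius*, the amount of heterogeneity that the IT confidence interval can absorb. Their main result, Theorem 4 of that paper, describes the radius of a balanced wedge with a wait-listed share $q$ under any exchangeable correlation. Its proof computes within-cluster and between-cluster estimators, recombines them, expands the resulting sums by Faulhaber's formulas and signs three derivatives.

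This paper proves the same theorem by a shorter route. Write $T$ for the number of periods, $W$ for the weights, $u$ for the uniform vector and $t$ for the scalar that indexes the weights. There are three points.

(i) *The wait-list and the correlation play the same role.* If $k$ is the inverse design effect of a cluster's $T$ period means, averaging one arithmetic progression gives
$$\frac{t}{1-t}=\frac{2-q-k}{T-2+Tqk}.$$
Raising $q$ or $k$ lowers the numerator and cannot lower the denominator.

(ii) *The radius follows from Pythagoras' theorem.* With $s=(T+1)t/3$, we have $W-u=(a-sv)/(1-s)$ for two fixed vectors, one odd and one even under reversal of exposure time. This identity yields the formula for the radius, its monotonicity, its sharp bound and the bias under a linear effect curve.

(iii) *Root-mean-square heterogeneity is not essential.* The same identity shows that the worst-case bias is monotone over any bounded class of effect curves closed under reversal.

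The theorem belongs to Halkiewicz and Alexeev (2026), and the least-squares formula from which we start is standard. Appendix A of their paper, which is the closest earlier argument, also computes the weights directly. Section 5.1 separates what is borrowed from what is added.

Sections 2 and 3 fix notation, Section 4 states the results and Section 5 compares the proofs. All proofs are in the Appendix, and they use no result from the papers cited.

## 2 Designs, model and estimands

### 2.1 Designs

There are $T\ge3$ periods $j=1,\dots,T$, and $L=T-1$. Sequence $i\in\{1,\dots,T\}$ has treatment vector $D_i$ with entries $D_{ij}=\mathbf 1\{j>i\}$. A treated cell $(i,j)$ has exposure time $e=j-i\in\{1,\dots,L\}$. Sequence $T$ is never treated and is the wait-list.

For $0\le q<1$, the design $\mathcal H_T(q)$ gives the sequences the cluster shares
$$p_1=\dots=p_L=\frac{1-q}{L},\qquad p_T=q.$$
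All cluster-periods are observed and have equal size.

### 2.2 Model and estimand

The mean outcome in period $j$ of a cluster $c$ in sequence $i$ is
$$\mu_j+\alpha_c+D_{ij}\,\theta_{j-i}+\varepsilon_{cj}.$$
The errors are independent with mean $0$ and variance $1$. In the Hussey–Hughes model the $\alpha_c$ are independent centred random effects of variance $\phi$. A cluster then has covariance $I+\phi J$, where $J$ is the all-ones matrix. The value $\phi=\infty$ denotes fixed $\alpha_c$, that is, two-way fixed effects (TWFE).

The estimand is the time-averaged effect $\tau=u^\top\theta$, where $u=\mathbf 1/L\in\mathbb R^L$.

We measure the correlation by
$$k=\frac{1+\phi}{1+T\phi}=\frac1{1+L\psi},\qquad \psi=\frac{\phi}{1+\phi}.$$
Here $\psi$ is the correlation between two period means of a cluster, so $1/k$ is the design effect for their average over the $T$ periods. As $\phi$ goes from $0$ to $\infty$, $k$ decreases strictly from $1$ to $1/T$.

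### 2.3 Analysis and exposure weights

Let $Y_i\in\mathbb R^T$ be the average outcome vector of sequence $i$. The generalised least-squares (GLS) IT estimator $\hat\beta$ minimises, jointly with $\mu$,
$$\sum_i p_i\,(Y_i-\mu-\beta D_i)^\top M\,(Y_i-\mu-\beta D_i),\qquad M=I-\frac{1-k}{L}J. \tag{1}$$
For finite $\phi$ we have $(1-k)/L=\phi/(1+T\phi)$, so $M=(I+\phi J)^{-1}$. For $\phi=\infty$ we have $M=I-J/T$, the projection that removes fixed cluster effects. Thus (1) covers both analyses.

The *exposure weight* $W_e$ is the sum of the coefficients of $\hat\beta$ on the cells with exposure $e$, so that $\mathbb E\hat\beta=W^\top\theta$.

## 3 The adequacy radius

The bias of $\hat\beta$ for $\tau$ is $(W-u)^\top\theta$. By the Cauchy–Schwarz inequality, its largest value per unit of root-mean-square deviation of $\theta$ from $\tau$ is
$$\Gamma=\sqrt L\,\lVert W-u\rVert,$$
where the norm is Euclidean. Halkiewicz and Alexeev (2026) define the relative adequacy radius as $\kappa^*=c_0/\Gamma$. The constant $c_0$ depends only on the nominal coverage, the lowest acceptable coverage and the planned power. Their choices of 95%, 90% and 80% give $c_0=0.2329$ to four decimals.

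## 4 Concurrent controls

### 4.1 Two symmetries

**Lemma 1 (Symmetric form of the weights).** *The weights sum to one, and*
$$W_e\ \propto\ (T-e)\,\big\{(T-2+Tqk)-(2-q-k)(e-1)\big\}. \tag{2}$$

The symmetry between $q$ and $k$ comes from the staircase itself. Adjusting for periods subtracts a multiple of a cell's column total, and adjusting for clusters subtracts a multiple of its row total. Along the cells of a given exposure, these two totals take the same values in opposite orders.

The second symmetry concerns two probability vectors on $\{1,\dots,L\}$:
$$A_e=\frac{T-e}{\binom T2},\qquad B_e=\frac{e(T-e)}{\binom{T+1}3}.$$

**Lemma 2 (Reversal of exposure time).** *Under $e\mapsto T-e$, the vector $a=A-u$ is odd and the vector $v=B-u$ is even. In particular $a^\top v=0$. Moreover,*
$$a_e=\frac{T/2-e}{\binom T2},\qquad L\lVert a\rVert^2=\frac{T-2}{3T},\qquad L\lVert v\rVert^2=\frac{(T-2)(T-3)}{5T(T+1)}. \tag{3}$$

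### 4.2 Hybrids under the Hussey–Hughes model

**Theorem 1 (Halkiewicz and Alexeev, 2026, Theorem 4).** *Let $T\ge3$, $0\le q<1$ and $0\le\phi\le\infty$. Define $t=t(q,\phi)$ by*
$$t(q,\phi)=\frac{(1-q)+(2T-1-qT)\phi}{(T-1)\{(1+q)+(T+1)\phi\}},\qquad t(q,\infty)=\frac{2T-1-qT}{T^2-1}.$$
*The IT analysis of $\mathcal H_T(q)$ has the following properties.*

*(i) We have $0<t<3/(T+1)$ and*
$$W_e=\frac{6(T-e)(1-te)}{T(T-1)\{3-(T+1)t\}},\qquad e=1,\dots,L.$$

*(ii) The distance to the target satisfies*
$$\Gamma^2=\frac{(T-2)\{(T-3)(T+1)t^2+15\}}{5T\{3-(T+1)t\}^2},$$
*and this function of $t$ increases strictly on $[0,3/(T+1))$.*

*(iii) The scalar $t$ falls strictly with $q$ and rises strictly with $\phi$. Consequently $\kappa^*$ rises strictly with the wait-list share and falls strictly with the correlation.*

*(iv) For all $q$ and $\phi$,*
$$\Gamma^2>\frac{T-2}{3T},\qquad \kappa^*<c_0\Big(\frac{3T}{T-2}\Big)^{1/2}.$$
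*Both bounds are approached when $\phi=0$ and $q\to1$, and in that limit $W$ tends to the design-average distribution $A$.*

*(v) The effective exposure $\bar e=\sum_e eW_e$ is*
$$\bar e=\frac{(T+1)(2-Tt)}{2\{3-(T+1)t\}}.$$
*A linear effect curve of slope $b$ produces the bias $-b(T-2)/[2\{3-(T+1)t\}]$. For $b\ne0$ its absolute value increases strictly with $t$.*

The bound on $\kappa^*$ in (iv) is $0.521$ for $T=5$ and $0.477$ for $T=7$, with limit $0.403$ as $T\to\infty$. Setting $q=0$ gives the complete wedge, and setting $\phi=\infty$ gives TWFE. Neither case has to be proved first.

### 4.3 Other heterogeneity classes

Write $\theta^{\mathrm R}$ for the reversed curve, $\theta^{\mathrm R}_e=\theta_{T-e}$.

**Corollary 1 (Reversible classes).** *Let $\Theta\subset\mathbb R^L$ be a nonempty set on which $\theta-\tau\mathbf 1$ is bounded. Suppose that for each $\theta\in\Theta$, at least one of $\theta^{\mathrm R}$ and $-\theta^{\mathrm R}$ lies in $\Theta$. With $s=(T+1)t/3$,*
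$$\sup_{\theta\in\Theta}\big|\mathbb E\hat\beta-\tau\big|=\frac1{1-s}\,\sup_{\theta\in\Theta}\big\{|a^\top\theta|+s\,|v^\top\theta|\big\}.$$
*This worst-case bias either vanishes for all $q$ and $\phi$, or falls strictly with $q$ and rises strictly with $\phi$.*

Examples include curves with a given bound on $\max_e|\theta_e-\tau|$, curves with bounded increments, and non-decreasing curves with a bounded total rise.

## 5 Discussion

### 5.1 Relation to existing work

The original proof of Theorem 1 draws on two earlier results of the same paper: the within–between decomposition (its Lemma 2) and the TWFE weights with a wait-list (its Theorem 3). It computes the between-cluster weights and sum of squares, and recovers $t$ from the mixture. It then expands $\Gamma^2$ and $\bar e$ as functions of $t$ and evaluates $d\Gamma^2/dt$, $\partial t/\partial q$ and $\partial t/\partial\phi$.

Appendix A of Halkiewicz and Alexeev (2026) offers a partial shortcut. It obtains a formula equivalent to (2) by direct residualisation and shows that $W-A$ is a scalar multiple of a fixed vector. Two derivatives then show that the scalar is monotone. That argument concerns the target $A$. To reach the target $u$ of the theorem, it still needs the two expansions and the derivative of $\Gamma^2$.

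We share its starting point, the GLS formula after removal of period effects, which also appears in Chen et al. (2025, equation (7)). For $q=0$, the cell coefficients and weights are those of Kenny et al. (2022, Theorem 1). The vector $B$ is the kernel in Theorem 3 of Halkiewicz and Alexeev, who use its symmetry to find the effective exposure under TWFE. The vectors $a$ and $v$ are multiples of the classical linear and quadratic orthogonal contrasts.

We add two steps. The parameter $k$ puts the weights in the form (2), which removes the derivatives in $q$ and $\phi$. The orthogonal splitting of $W-u$ removes the third derivative and both expansions. Two sums of squares remain, involving only $T$. They supply the constants in (3), and neither monotonicity nor boundedness of the radius depends on their values.

### 5.2 Limitations

Like the original, the proof requires equal shares for the switching sequences, equal cell sizes and an exchangeable working covariance. It does not address the reallocation conjecture of Halkiewicz and Alexeev (2026) or their numerical findings on the precision of exposure-time estimators.

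## References

Chen, Z., Wang, W., Lu, Y., Halpern, S. D., Courtright, K. R., Li, F. and Harhay, M. O. (2025). Time-varying treatment effect models in stepped-wedge cluster-randomized trials with multiple interventions. arXiv:2504.14109.

Halkiewicz, S. M. S. and Alexeev, S. (2026). Adequacy radii for stepped-wedge trials with time-varying effects. arXiv:2610.35853.

Hussey, M. A. and Hughes, J. P. (2007). Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials* 28, 182–191.

Kenny, A., Voldal, E. C., Xia, F., Heagerty, P. J. and Hughes, J. P. (2022). Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect. *Statistics in Medicine* 41, 4311–4339. arXiv:2111.07190.

## Appendix: Proofs

**Proof of Lemma 1.** Let bars denote averages over sequences with weights $p_i$. For each $\beta$, the choice $\mu=\bar Y-\beta\bar D$ minimises (1). Hence
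$$\hat\beta=\frac{\sum_ip_i\,r_i^\top Y_i}{\sum_ip_i\,r_i^\top D_i},\qquad r_i=M(D_i-\bar D).$$
The denominator equals $\sum_ip_i(D_i-\bar D)^\top M(D_i-\bar D)$. It is positive because $M$ is positive semidefinite with only constant vectors in its kernel, and $D_1-D_2$ is not constant. The coefficients on treated cells therefore sum to one. Since $p_1=\dots=p_L$, we also have $W_e\propto\sum_{j-i=e}r_{ij}$.

Now $\bar D_j=(1-q)(j-1)/L$ and $\mathbf 1^\top(D_i-\bar D)=T-i-(1-q)T/2$. So on a treated cell,
$$2L\,r_{ij}=2L+T(1-q)(1-k)-2(1-q)(j-1)-2(1-k)(T-i).$$
On the $T-e$ cells with $j-i=e$, each of $j-1$ and $T-i$ runs through $e,\dots,T-1$ and has mean $(T+e-1)/2$. The mean of $2Lr_{ij}$ over these cells is thus
$$2L+T(1-q)(1-k)-(2-q-k)(T+e-1)=(T-2+Tqk)-(2-q-k)(e-1).\qquad\square$$

**Proof of Lemma 2.** The formula for $a_e$ and the two parities follow from the definitions. For the norms, use $L\lVert P-u\rVert^2=L\lVert P\rVert^2-1$, which holds for any probability vector $P$, and the standard sums
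$$\sum_e(T-e)^2=\binom T2\frac{2T-1}3,\qquad \sum_ee^2(T-e)^2=\binom{T+1}3\frac{T^2+1}5.$$
They give $L\lVert A\rVert^2=2(2T-1)/(3T)$ and $L\lVert B\rVert^2=6(T^2+1)/\{5T(T+1)\}$. Subtracting $1$ yields (3). $\square$

(For completeness: counting the $(2m+1)$-subsets of $\{0,\dots,T\}$ by their median gives $\sum_e\binom em\binom{T-e}m=\binom{T+1}{2m+1}$ for $m\ge1$. The case $m=1$ normalises $B$. Since $e(T-e)=L+(e-1)(T-e-1)$, the second sum above is $L\binom{T+1}3+4\binom{T+1}5$, which has the stated value.)

**Proof of Theorem 1.** (i) Put
$$x=\frac{2-q-k}{T-2+Tqk},\qquad\text{so that}\qquad \frac x{1+x}=\frac{2-q-k}{T-q+(Tq-1)k}=t. \tag{4}$$
For the last equality, multiply numerator and denominator by $1+T\phi$, or set $k=1/T$ if $\phi=\infty$. Since $0\le q<1$ and $0<k\le1$, we have $0<x<2/(T-2)$. Hence $0<t<2/T<3/(T+1)$, and $s=(T+1)t/3$ lies in $(0,1)$.

By Lemma 1,
$$W_e\ \propto\ (T-e)(1+x-xe)\ \propto\ (T-e)(1-te)=\tbinom T2\,(A_e-sB_e).$$
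Each of $W$, $A$ and $B$ sums to one, so
$$W=\frac{A-sB}{1-s},\qquad W-u=\frac{a-sv}{1-s}. \tag{5}$$
The first identity is the formula in (i).

(ii) Since $a^\top v=0$,
$$\Gamma^2=\frac{L\lVert a\rVert^2+s^2L\lVert v\rVert^2}{(1-s)^2}. \tag{6}$$
On $0\le s<1$ the numerator is positive and non-decreasing, while the denominator is positive and strictly decreasing. Inserting (3) and $s=(T+1)t/3$ gives the stated formula.

(iii) The numerator and denominator of $x$ in (4) are positive. Raising $q$ or $k$ strictly lowers the numerator and does not lower the denominator. It therefore strictly lowers $x$, and with it $t$. As $k$ decreases strictly in $\phi$, the claims about $t$ follow. Those about $\kappa^*=c_0/\Gamma$ then follow from (ii).

(iv) Since $s>0$, (6) gives $\Gamma^2>L\lVert a\rVert^2=(T-2)/(3T)$. If $\phi=0$, then $k=1$, so $x\to0$ as $q\to1$. Thus $s\to0$, $W\to A$ and $\Gamma^2\to L\lVert a\rVert^2$.

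(v) By (3), $e-T/2=-\binom T2a_e$. As $a$ is orthogonal to $u$ and $v$, (5) gives
$$\bar e-\frac T2=-\binom T2a^\top W=-\frac T2\cdot\frac{L\lVert a\rVert^2}{1-s}=-\frac{T-2}{2\{3-(T+1)t\}}.$$
Adding $T/2$ gives the formula for $\bar e$. A linear curve of slope $b$ has bias $b(\bar e-T/2)$, and the last denominator is positive and strictly decreasing in $t$. $\square$

**Proof of Corollary 1.** By (5) and the parities of $a$ and $v$, the absolute biases at $\theta$ and at $\pm\theta^{\mathrm R}$ are, respectively,
$$\frac{|a^\top\theta-s\,v^\top\theta|}{1-s}\qquad\text{and}\qquad\frac{|a^\top\theta+s\,v^\top\theta|}{1-s}.$$
The larger is $(|a^\top\theta|+s|v^\top\theta|)/(1-s)$, which proves the formula. The supremum of the numerator over $\Theta$ is finite and non-decreasing in $s$. If it vanishes for one $s>0$, it vanishes for all $s$. Otherwise the factor $1/(1-s)$ makes the worst-case bias strictly increasing in $s$, and Theorem 1(iii) applies. $\square$
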